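\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Exact Recovery in Block Models\\ with an Unknown Number of Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Sarkar and Cheng showed that a trace-penalized semidefinite program recovers both the clusters of a weakly assortative block model and their number. We give a short proof in which one matrix identity and a row-by-row maximization replace the construction and verification of a dual certificate. The only outside inputs are the scalar inequalities of Bernstein and Hoeffding and a net on the sphere. We keep the original separation condition and success probability, and also obtain uniqueness and explicit constants. One numerical factor in the original upper limit on the penalty has to be changed: we show by example that the statement is false as printed.
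\end{abstract}

\section{Introduction}
To divide a network into communities, one usually has to decide first how many there are. For the Stochastic Block Model (SBM)~\cite{HLL}, Yan, Sarkar and Cheng~\cite{YSC} showed that a single semidefinite program (SDP) can answer both questions. They take the relaxation of Peng and Wei~\cite{PW}, in which the trace of the solution is set to the number of clusters $r$, and replace this constraint by a penalty with weight $\lambda$. Their main theorem gives an interval of values of $\lambda$ for which the solution is the true clustering matrix. The clusters may have unequal sizes, $r$ may grow with the network, and the model need only be weakly assortative.

Their proof writes down the KKT conditions, builds the multipliers block by block, and checks complementary slackness and dual feasibility. The last check involves seven empirical averages for each pair of nodes, four tail bounds, and a spectral estimate imported from~\cite{LR}.

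In this paper we bound the objective directly. We split it into a negative semidefinite part and a matrix $G$, which we deliberately leave unsymmetrized. Every row of a feasible matrix is a probability vector, so it suffices that every row of $G$ be largest on its own cluster. The optimization argument is then the single line~\eqref{eq:chain}, whose equality case gives uniqueness. One application of Bernstein's inequality handles the rows of $G$. We also prove the spectral estimate, in half a page, so that no result on semidefinite programming or random matrices is assumed.

The theorem we prove departs from the printed one in one respect: the fluctuation term in the upper limit on $\lambda$ carries a factor $10$ instead of $1$. A change is unavoidable, since the statement is false for every factor below $\sqrt2$.

Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:related} reviews earlier proofs. Section~\ref{sec:main} states and proves the results. The spectral estimate and the counterexample are in the appendices.

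\section{Problem Setup and Notations}
\label{sec:setup}
The $n$ nodes are divided into clusters $S_1,\dots,S_r$ of sizes $m_1,\dots,m_r$, and $m=\min_k m_k$. The membership matrix $Z$ has the indicator vectors $\one_{S_k}$ as its columns. Let $B\in[0,1]^{r\times r}$ be symmetric. We write $A\sim\mathrm{SBM}(B,Z)$ if $A$ is symmetric with zero diagonal and its entries above the diagonal are independent Bernoulli variables, with mean $B_{k\ell}$ on $S_k\times S_\ell$. Let $p=\max_{k,\ell}B_{k\ell}$ and $q=\max_{k\ne\ell}B_{k\ell}$; an empty maximum is zero. We use $\ip{M}{X}=\sum_{i,j}M_{ij}X_{ij}$, and $\|\cdot\|$ is the Euclidean or operator norm.

\paragraph{The normalized clustering matrix.}
The target is $X_0=\sum_k\one_{S_k}\one_{S_k}^T/m_k$. It is the orthogonal projection that averages a vector over each cluster, and its trace is $r$.

\paragraph{Assortativity.}
Throughout, the model is weakly assortative in the sense of~\cite{AL}:
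\[
\delta:=\min_k\Big(B_{kk}-\max_{\ell\ne k}B_{k\ell}\Big)>0 .
\]
We compare this gap with the quantities
\[
d=\max_k\sum_\ell m_\ell B_{k\ell},\qquad
v=\max_k\Big(\frac{B_{kk}}{m_k}+\max_{\ell\ne k}\frac{B_{k\ell}}{m_\ell}\Big),\qquad
\varepsilon=\sqrt{24\,v\log n}.
\]
Here $d$ bounds the expected degrees, and $v$ bounds the variance of the difference between a node's edge densities to its own cluster and to another one.

\paragraph{Standard tools.}
Let $S$ be a sum of independent centered variables $\xi_s$, and let $t>0$. We use the following three facts; see~\cite[Chapter~2]{BLM} and~\cite[Lemmas~5.2 and~5.4]{V}.
\begin{itemize}
\item \emph{Bernstein.} If all $|\xi_s|\le b$ and $\Var S\le V$, then $P(S\le-t)\le\exp\big(-t^2/(2V+2bt/3)\big)$.
\item \emph{Hoeffding.} If $\xi_s$ lies in an interval of length $L_s$, then $P(|S|\ge t)\le2\exp\big(-2t^2/\sum_sL_s^2\big)$.
\item \emph{Nets.} There is a set $\mathcal N$ of at most $9^N$ unit vectors in $\bR^N$ such that every symmetric $N\times N$ matrix $Y$ satisfies $\|Y\|\le2\max_{x\in\mathcal N}|x^TYx|$.
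\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Dual certificates.}
Exactness of relaxations of Peng--Wei type is most often proved by constructing multipliers. This is done for graphs in~\cite{Ames,PA,YSC}, and for point clouds in~\cite{IMPV,CY} and, recently,~\cite{CY26}. In particular, Pirinen and Ames~\cite{PA} treat weakly assortative models with known $r$. Any proof of optimality can be translated into a certificate, and ours translates into that of~\cite{YSC}: the matrix $-QMQ$ below is their semidefinite multiplier, and each of their entrywise multipliers is the average of two of our row gaps. What we add is the row-by-row argument, which makes it unnecessary to find or verify these multipliers.

\paragraph{Primal arguments.}
Bunea, Giraud, Royer and Verzelen~\cite{BGRV} analyze the same feasible set, with and without a trace penalty, for variable clustering; see also~\cite{Royer,GV}. They separate signal from noise, split the noise using the projection $I-X_0$, and bound the pieces by norm inequalities. We use the same projection, but apply it to the whole penalized objective, so that one piece has a sign and can be dropped. Fei and Chen~\cite{FC} compare a different SDP, for balanced mixtures, with an oracle problem that separates over rows. Their comparison bounds the error up to constants and is a precedent for our row-by-row step.

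\paragraph{Spectral estimates.}
The estimate used in~\cite{YSC} is $\|A-\bE A\|=O(\sqrt{np})$, which Lei and Rinaldo~\cite{LR} prove by the light and heavy pairs method, following Feige and Ofek~\cite{FO}. The lower limit on $\lambda$ stated in~\cite{YSC} calls for the finer bound $O(\sqrt d)$. This bound is known. Our proof of it is the comparison argument of Bandeira and van Handel~\cite{BvH}, with a skewed two-point comparison variable as in Lata{\l}a, van Handel and Youssef~\cite{LvHY}. We take the order of the moment equal to the dimension of the comparison matrix, after which a crude sum over a net suffices.

\section{Main Result}
\label{sec:main}
The program of~\cite{YSC} is
\begin{equation}
\max\ \ip{A}{X}-\lambda\tr(X)\qquad\text{s.t.}\quad X\succeq0,\quad X\ge0,\quad X\one=\one,
\tag{SDP-$\lambda$}\label{eq:sdp}
\end{equation}
where $X$ is symmetric and $X\ge0$ is meant entrywise.

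\begin{theorem}
\label{th:main}
Let $A\sim\mathrm{SBM}(B,Z)$ and $c=c_1=c_2=62$. Suppose that
\begin{equation}
\delta\ge2\sqrt{6\log n}\,\max_k\sqrt{\frac{B_{kk}}{m_k}}+6\sqrt{\frac{q\log n}{m}}+\frac{c\sqrt{np}}{m}.
\label{eq:sep}
\end{equation}
Then, with probability at least $1-n^{-1}$, $X_0$ is the unique optimal solution of \eqref{eq:sdp} simultaneously for all $\lambda$ with
\begin{equation}
c\sqrt d\le\lambda\le m(\delta-\varepsilon).
\label{eq:window}
\end{equation}
This interval is nonempty. For $\kappa=10$ it contains every $\lambda$ with
\begin{equation}
c_1\max_k\sqrt{m_kB_{kk}}+c_2\sqrt{nq}\le\lambda\le m\bigg(\delta-\kappa\max_{k,\ell}\sqrt{\frac{B_{k\ell}\log m_k}{m_k}}\bigg).
\label{eq:printed}
\end{equation}
\end{theorem}

\begin{remark}
Theorem~1 of~\cite{YSC} has the hypothesis \eqref{eq:sep}, the same probability, and the range \eqref{eq:printed} with $\kappa=1$ and unspecified $c,c_1,c_2$. The argument given there does not reach that upper limit. It needs $\lambda$ to be at least a large multiple of $\sqrt{np}$ and, in its final form, $\lambda/m$ to be at most $\delta$ minus the first two terms on the right of \eqref{eq:sep}. Both requirements are at least as restrictive as those in \eqref{eq:window}.
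\end{remark}

No other argument can reach $\kappa=1$ either, as the following example shows.

\begin{proposition}
\label{prop:false}
Fix $0\le\kappa<\sqrt2$ and any constants $c,c_1,c_2$. Take two clusters of size $m$ and $B=pI_2$, with $p$ fixed and $0<p<1-\kappa^2/2$. Let $\lambda$ be the upper limit in \eqref{eq:printed}. Then \eqref{eq:sep} and \eqref{eq:printed} hold for all large $m$, but the probability that $X_0$ is optimal for \eqref{eq:sdp} tends to zero as $m\to\infty$.
\end{proposition}

Appendix~\ref{app:false} contains the proof, which is not used elsewhere. The other two recovery guarantees of~\cite{YSC} follow at once from Theorem~\ref{th:main}. The first holds because $\tr(X_0)=r$.

\begin{corollary}
Under \eqref{eq:sep} and \eqref{eq:window}, with $c=62$, the solution of \eqref{eq:sdp} has trace $r$ with probability at least $1-n^{-1}$.
\end{corollary}

\begin{theorem}
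Under \eqref{eq:sep}, with $c=62$, the matrix $X_0$ is with probability at least $1-n^{-1}$ the unique maximizer of $\ip AX$ subject to $X\succeq0$, $X\ge0$, $X\one=\one$ and $\tr(X)=r$.
\end{theorem}

For the second, choose any $\lambda$ in the nonempty interval \eqref{eq:window} and note that the penalty is constant on matrices of trace $r$. Thus the result for known $r$ needs no correction.

\subsection{Row-by-Row Maximization}

\begin{lemma}
\label{lem:rows}
Let $M$ be symmetric and put $G=(2I-X_0)MX_0$. Suppose that
\begin{itemize}
\item[(a)] $x^TMx<0$ for every $x\ne0$ with $X_0x=0$;
\item[(b)] $G_{ij}<G_{ii}$ whenever $i$ and $j$ lie in different clusters.
\end{itemize}
Then $X_0$ is the unique maximizer of $\ip MX$ over the feasible set of \eqref{eq:sdp}.
\end{lemma}

\begin{proof}
Let $Q=I-X_0$. Expanding $QMQ$ gives $M=QMQ+\frac12(G+G^T)$. The column $Ge_j$ depends only on $X_0e_j$, so $G_{ij}=G_{ii}$ when $i$ and $j$ share a cluster. A feasible $X$ is positive semidefinite and its rows are probability vectors, so (a) and (b) give
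\begin{equation}
\ip MX=\ip{QMQ}{X}+\sum_i\sum_jG_{ij}X_{ij}\ \le\ 0+\sum_iG_{ii}=\ip M{X_0}.
\label{eq:chain}
\end{equation}
The last step uses cyclicity of the trace and $X_0(2I-X_0)=X_0$.

Suppose that equality holds. Writing $X=\sum_sx_sx_s^T$, we see from (a) that every $Qx_s$ is zero, so $X=XX_0$. By (b), $X$ vanishes between clusters, so $X\one_{S_k}=\one_{S_k}$ for all $k$ and $XX_0=X_0$. Hence $X=X_0$.
\end{proof}

Condition (a) will come from the following estimate, proved in Appendix~\ref{app:norm}.

\begin{lemma}
\label{lem:norm}
If $n\ge2$ and $d\ge24\log n$, then $P\big(\|A-\bE A\|\ge62\sqrt d\big)\le2n^{-4}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{The range of $\lambda$.}
The first two terms on the right of \eqref{eq:sep} sum to at least $\varepsilon$, and $d\le np$. So \eqref{eq:window} is nonempty and $\varepsilon\le\delta$. Looking at a smallest cluster gives $\delta\le mv$ and $m\delta\le d$. Therefore
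\begin{equation}
\varepsilon/m\le v\qquad\text{and}\qquad24\log n=\varepsilon^2/v\le m\varepsilon\le d.
\label{eq:scales}
\end{equation}
Since $0<\delta\le\sqrt p$, the last term of \eqref{eq:sep} forces $m\ge c\sqrt n$. Thus $n\ge c^2$, $r\le\sqrt n/c$, and $\log n\le2\log m_k$ for every $k$. Also $v\le2\max_kB_{kk}/m_k$, because $B_{k\ell}\le B_{\ell\ell}$. Hence
\[
\varepsilon^2\le96\max_k\frac{B_{kk}\log m_k}{m_k},\qquad\text{while}\qquad d\le\max_km_kB_{kk}+nq .
\]
So \eqref{eq:printed} with $\kappa=10$ implies \eqref{eq:window}. It remains to check (a) and (b) for $M=A-\lambda I$.

\paragraph{Condition (a).}
If $X_0x=0$, then $Z^Tx=0$. The matrix $\bE A$ is $ZBZ^T$ minus a nonnegative diagonal matrix, so $x^T(\bE A)x\le0$ and
\[
x^TMx\le\big(\|A-\bE A\|-\lambda\big)\|x\|^2 .
\]
By \eqref{eq:scales} and Lemma~\ref{lem:norm}, outside an event of probability at most $2n^{-4}$, condition (a) holds for all $\lambda\ge c\sqrt d$.

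\paragraph{Condition (b).}
Fix $i\in S_k$ and $\ell\ne k$. For any $j\in S_\ell$, put
\[
u=(2I-X_0)e_i=2e_i-\frac{\one_{S_k}}{m_k},\qquad
y=X_0(e_i-e_j)=\frac{\one_{S_k}}{m_k}-\frac{\one_{S_\ell}}{m_\ell},\qquad
T_{i\ell}=u^TAy .
\]
The vector $u$ is supported on $S_k$, its entries sum to $1$, and $\|u\|^2=4-3/m_k$. Consequently
\[
G_{ii}-G_{ij}=u^TMy=T_{i\ell}-\frac{\lambda}{m_k},\qquad
\bE T_{i\ell}=\Big(1-\frac1{m_k}\Big)B_{kk}-B_{k\ell}\ge\delta-\frac1m .
\]
Now $T_{i\ell}$ is a weighted sum of independent edge variables. A pair $\{a,b\}\subset S_k$ has weight $(u_a+u_b)/m_k$, a pair with $a\in S_k$ and $b\in S_\ell$ has weight $-u_a/m_\ell$, and all other weights are zero. Every weight is at most $2/m$ in absolute value. Since $\sum_{\{a,b\}\subset S_k}(u_a+u_b)^2=(m_k-2)\|u\|^2+1\le4m_k$,
\[
\Var T_{i\ell}\le\frac{4B_{kk}}{m_k}+\frac{4B_{k\ell}}{m_\ell}\le4v .
\]
Apply Bernstein's inequality with $t=\varepsilon-1/m$, which is positive by \eqref{eq:scales}, and use $\varepsilon/m\le v$:
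\[
P(T_{i\ell}\le\delta-\varepsilon)
\le\exp\Big(-\frac{\varepsilon^2-2\varepsilon/m}{8v+4\varepsilon/(3m)}\Big)
\le\exp\Big(-\frac{24\log n-2}{28/3}\Big)\le2n^{-5/2}.
\]
There are at most $nr\le n^{3/2}/c$ pairs $(i,\ell)$. So outside an event of probability at most $2/(cn)$, every $T_{i\ell}$ exceeds $\delta-\varepsilon$, and (b) holds for all $0\le\lambda\le m(\delta-\varepsilon)$.

Since $2n^{-4}+2/(cn)\le n^{-1}$, Lemma~\ref{lem:rows} completes the proof.\qed

\section{Conclusion}
Each end of the range of $\lambda$ corresponds to one term of \eqref{eq:chain}. The lower limit makes the objective negative on vectors that sum to zero on every cluster, so that nothing is gained by splitting a cluster. The upper limit keeps each row of $G$ largest on its own cluster, so that nothing is gained by moving weight between clusters. The best universal factor $\kappa$ in \eqref{eq:printed} lies between $\sqrt2$ and $10$; we have not determined it.

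\appendix

\section{Proof of Lemma~\ref{lem:norm}}
\label{app:norm}
Let $W=A-\bE A$, $h=\lceil d\rceil$ and $N=2h$. Let $Y$ be a symmetric $N\times N$ matrix with zero diagonal and independent entries above it, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Both matrices are centered. For $a\ne b$ and integers $j\ge2$,
\[
|\bE W_{ab}^j|\le\bE A_{ab}\le1\qquad\text{and}\qquad\bE Y_{ab}^j\ge1 .
\]

Expand $\bE\tr(W^N)$ and $\bE\tr(Y^N)$ over closed walks of length $N$ without loops. Group the walks by shape, that is, up to one-to-one relabeling of their nodes. A shape that uses some edge exactly once contributes zero to both sums. Any other shape has at most $h$ distinct edges, and hence $s+1$ nodes for some $s\le h$. It contributes at least $N(N-1)\cdots(N-s)\ge Nd^s$ to the second sum.

The same shape contributes at most $nd^s$ to the first sum. Indeed, bound the moment of each of the $s$ edges by which a new node is first entered by $\bE A_{ab}$, and the moments of the other edges by $1$. Then sum over the labels of the nodes in reverse order of appearance. The starting node gives a factor $n$, and each other node gives at most $d$. As $N$ is even, it follows that
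\[
\bE\|W\|^N\le\bE\tr(W^N)\le\frac nN\,\bE\tr(Y^N)\le n\,\bE\|Y\|^N .
\]

For a unit vector $x$, Hoeffding's inequality gives $P(|x^TYx|\ge t)\le2e^{-t^2/9}$, because $\sum_{a<b}(6x_ax_b)^2\le18$. Integrating, $\bE|x^TYx|^N\le2\cdot9^hh!\le2(3\sqrt h)^N$. Summing over the net,
\[
\bE\|Y\|^N\le2^N\cdot9^N\cdot2(3\sqrt h)^N=2(54\sqrt h)^N .
\]
Finally, $d\ge24\log n>16$ gives $60\sqrt h\le62\sqrt d$ and $N\ge48\log n$. Since $0.9^{48}<e^{-5}$, Markov's inequality yields $P(\|W\|\ge62\sqrt d)\le2n\,(0.9)^N\le2n^{-4}$.\qed

\section{Proof of Proposition~\ref{prop:false}}
\label{app:false}
Here $\delta=p$, $q=0$ and $\lambda=mp-\kappa\sqrt{mp\log m}$. The right side of \eqref{eq:sep} tends to zero and the lower limit in \eqref{eq:printed} is $O(\sqrt m)$, so both conditions hold for large $m$.

For fixed $\theta\in(0,1)$, the maximum degree of an Erd\H{o}s--R\'enyi graph with $m$ nodes and edge probability $\theta$ is $m\theta+(1+o(1))\sqrt{2\theta(1-\theta)m\log m}$ with probability tending to one~\cite{Bol}. Apply this to the complement of the graph on each cluster. Since $2(1-p)>\kappa^2$, with probability tending to one there are nodes $a\in S_1$ and $b\in S_2$ whose degrees are both less than $\lambda$.

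For $0\le t\le1$ let
\[
y_t=\one_{S_1}-\one_{S_2}-t(e_a-e_b),\qquad X_t=\frac{\one\one^T+y_ty_t^T}{n}.
\]
The entries of $y_t$ lie in $[-1,1]$ and sum to zero, so $X_t$ is feasible. At $t=0$ it is the clustering matrix $X_0$. There are no edges between the clusters, so
\[
\ip{A-\lambda I}{X_t-X_0}=\frac{2t}{n}\big(2\lambda-\deg(a)-\deg(b)-t\lambda\big),
\]
which is positive for small $t>0$. Thus $X_0$ is not optimal.\qed

\end{document}
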